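# The tail of the first passage time of the Robbins–Monro process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Robbins–Monro process with steps $a/n$, bounded independent and identically distributed errors, and a smooth regression function $M$ satisfying a sector condition at its zero $\theta$. Let $\tau$ be the first time that the process is at most $\theta+\varepsilon$. If $aM'(\theta)>1$, $\varepsilon>0$ is small, and $\tau$ is unbounded, we prove that
$$\mathbb P(\tau>n)\sim Cn^{\gamma}\exp(-nI-3\mu n^{1/3}).$$
Here $I$ is a Cramér rate, $\mu$ involves the first zero of the Airy function, and $\gamma$ is given by ladder height moments. The same formula covers lattice and nonlattice errors. We also find the limit laws of the process conditioned on $\tau>n$. If $aM'(\theta)<1$, even the exponential rate in the formula fails.

*Keywords:* Robbins–Monro process; first passage time; Airy function; Ferrari–Spohn diffusion

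2020 Mathematics Subject Classification: Primary 62L20; Secondary 60F10, 60G40

## 1. Introduction

The procedure of Robbins and Monro [18] looks for the zero $\theta$ of a function $M$ that can only be observed with error. With a gain $a>0$ and errors $V_n$, it reads
$$X_{n+1}=X_n-\frac an\,(M(X_n)+V_n).\tag{1.1}$$
Blum [2] proved almost sure convergence. Chung [3] and Sacks [19] proved asymptotic normality when $aM'(\theta)>\frac12$. Woodroofe [21] bounded $\mathbb P(|X_n-\theta|>\varepsilon)$, and further large deviation and exit estimates can be found in [1], [5], and [12]. For bounded errors, Miao and Dong [15] proved an exponential inequality and, when $aM'(\theta)>1$, a moderate deviation principle.

The proof of the inequality in [15] sorts trajectories by the length of their final run above a fixed level. Along the way it introduces the event that this run contains all the iterates. Only upper bounds for runs are needed there. We ask for the exact probability of a long run. For fixed $m\ge1$ and $\varepsilon>0$, this is the tail of
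$$\tau=\min\{n\ge m: X_n\le\theta+\varepsilon\},$$
the time needed to correct an overestimate. We have not found this question in the literature.

We work under the assumptions of [15] on $M$ and on the errors, and exclude the trivial case of bounded $\tau$. The condition $aM'(\theta)>1$, which plays no role in the central limit theorem, turns out to be the threshold for this problem. When it holds and $\varepsilon$ is small, we prove that
$$\mathbb P(\tau>n)\sim C\,n^{\gamma}\exp(-nI-3\mu n^{1/3}),\qquad 0<C<\infty,\tag{1.2}$$
with explicit $I$, $\mu$, and $\gamma$. The rate $I$ does not depend on the gain, so a larger gain helps only through the term of order $n^{1/3}$. Given $\tau>n$, an intermediate iterate $X_k$ lies at distance of order $k^{-2/3}$ from the level, and the last one at distance of order $n^{-1}$. When $aM'(\theta)<1$ and $\varepsilon$ is small, the tail is exponentially larger than $e^{-nI}$.

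Airy corrections are known for Brownian motion near a curved barrier; see Groeneboom [10], Ferrari and Spohn [9], and Maillard and Zeitouni [13]. For random walks tilted by their area, Ioffe et al. [11] proved convergence to the Ferrari–Spohn diffusion. The discrete results closest to (1.2) are the following.

- Mallein [14] identified the $n^{1/3}$ term, up to $o(n^{1/3})$, for inhomogeneous area-tilted walks with independent increments.
- Ott and Velenik [17] obtained the order of this term for a walk above a concave floor.
- Elvey Price et al. [6] found the polynomial factor for particular weighted Dyck paths, and left the existence of the constant open.

Formula (1.2) has relative error $o(1)$ and concerns a nonlinear recursion. It needs no lattice or density condition on the errors.

In the next section we fix the assumptions and prove a proposition on products of transfer operators. From it we derive (1.2) and the conditional limit laws. Finally we show that the condition on the gain is sharp.

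## 2. Main results

### 2.1. Assumptions and notation

We take $\theta=0$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\|\cdot\|$ for the supremum norm and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,\infty)$.

**Assumption 2.1.** *The errors $V_n$ are independent, identically distributed, centred, and nondegenerate, with $|V_n|\le L$. The initial value is independent of them and $|X_1|\le L$.*

**Assumption 2.2.** *There are $K_1,K_2>0$ such that $K_1\le M(x)/x\le K_2$ for $x\ne0$.*

**Assumption 2.3.** *The function $M$ has a bounded second derivative.*

**Assumption 2.4.** *The level $\varepsilon>0$ satisfies $\mathbb P(V_1<-M(\varepsilon))>0$, and $\mathbb P(\tau>n)>0$ for every $n$.*

**Remark 2.1.** Apart from nondegeneracy, Assumptions 2.1–2.3 are those of [15]. The first part of Assumption 2.4 holds for all small $\varepsilon$. The second part is necessary for (1.2). It follows from the first if $m\ge a\sup M'$ and $\mathbb P(X_m>\varepsilon)>0$, since then $X_k>\varepsilon$ and $V_k<-M(\varepsilon)$ imply $X_{k+1}>\varepsilon$ for $k\ge m$.

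For $n\ge aK_2$ we have $|X_{n+1}|\le\max(|X_n|,L/K_1)$. Hence there is a constant $u_1$ with $|X_n|\le au_1$ for all $n$. By [15, Proposition 2.1], for every $x>0$ there are $C(x),c(x)>0$ such that
$$\mathbb P(|X_n|>x)\le C(x)e^{-c(x)n},\qquad n\ge1.\tag{2.1}$$

Put $\xi_n=-M(\varepsilon)-V_n$ and $\xi=\xi_1$, so that $|\xi|\le 2L$. Define $\lambda>0$ and $I>0$ by
$$\mathbb E\,\xi e^{\lambda\xi}=0,\qquad e^{-I}=\mathbb E\,e^{\lambda\xi}.$$
Under $\widetilde{\mathbb P}$ let the $\xi_n$ be independent with law $e^{\lambda x+I}\mathbb P(\xi\in dx)$. They are then centred. Let $s^2=\widetilde{\mathbb E}\xi^2$, $m_3=\widetilde{\mathbb E}\xi^3$, and $S_i=\xi_1+\dots+\xi_i$.

Let $H_+$ be the first positive term and $-H_-$ the first nonpositive term of $S_1,S_2,\dots$. For $z>0$ set
$$c_\pm=\frac{\widetilde{\mathbb E}H_\pm^2}{2\widetilde{\mathbb E}H_\pm},\qquad U(z)=-\widetilde{\mathbb E}S_{\min\{i:\,S_i\le-z\}},\qquad U^*(z)=\widetilde{\mathbb E}S_{\min\{i:\,S_i\ge z\}}.$$
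The numbers $c_\pm$ are the overshoot constants of corrected diffusion approximations [20]. None of these quantities depends on $a$.

Put $\kappa=aM'(\varepsilon)-1$, and let $-\rho=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. When $\kappa>0$, define
$$b=\lambda\kappa,\qquad \mu=\rho\Big(\frac{s^2b^2}{2}\Big)^{1/3},\qquad \gamma=\frac{\kappa-1}{2}+\frac b2\,(c_++c_-).\tag{2.2}$$
Let $\phi(y)$, $y\in\mathbb R$, be the positive multiple of $\mathrm{Ai}((2b/s^2)^{1/3}y-\rho)$ with $\langle\phi,\phi\rangle=1$. Then
$$\tfrac12s^2\phi''=(by-\mu)\phi,\qquad\phi(0)=0.\tag{2.3}$$
This function is positive on $(0,\infty)$. It decays at $+\infty$ faster than any exponential, as do its derivatives.

**Lemma 2.1.** *The following identities hold.*

(i) $\phi'(0)^2=2b/s^2$, $\ \langle\phi+y\phi',\phi\rangle=\frac12$, *and* $\langle\phi''',\phi\rangle=b/s^2$.

(ii) $c_+-c_-=m_3/(3s^2)$ *and* $\int_0^\infty U(z)\,\widetilde{\mathbb E}(\xi-z)^+\,dz=s^2c_+/2$.

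*Proof.* (i) For the first identity, multiply (2.3) by $\phi'$ and integrate. The others follow by integration by parts.

(ii) We use the Wiener–Hopf factorization [8, Chapters XII and XVIII]
$$1-\widetilde{\mathbb E}e^{u\xi}=(1-\widetilde{\mathbb E}e^{uH_+})(1-\widetilde{\mathbb E}e^{-uH_-}).$$
The coefficients of $u^2$ and $u^3$ give $\widetilde{\mathbb E}H_+\widetilde{\mathbb E}H_-=s^2/2$ and the first identity.

Let $\nu$ be the renewal measure of $H_-$, including the term of order zero. Wald's identity gives $U(z)=\nu[0,z)\,\widetilde{\mathbb E}H_-$. The duality lemma [8, Section XII.2] gives $\widetilde{\mathbb P}(H_+>u)=\int\widetilde{\mathbb P}(\xi>x+u)\,\nu(dx)$ for $u\ge0$. The integral in (ii) therefore equals
$$\tfrac12\widetilde{\mathbb E}H_-\int\widetilde{\mathbb E}((\xi-x)^+)^2\,\nu(dx)=\tfrac12\widetilde{\mathbb E}H_-\,\widetilde{\mathbb E}H_+^2=\tfrac12s^2c_+.\qquad\square$$

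### 2.2. Products of transfer operators

By (1.1), the variables $Z_n=n(X_{n+1}-\varepsilon)/a$ satisfy
$$Z_{n+1}=\chi_n(Z_n)+\xi_{n+1},\qquad \chi_n(z)=z-g(z/n),\tag{2.4}$$
with $g(u)=M(\varepsilon+au)-M(\varepsilon)-u$. Note that $g'(0)=\kappa$.

In this subsection $\kappa>0$, and we study (2.4) for an arbitrary $g\in C^1(\mathbb R)$ such that
$$g(u)=\kappa u\ \ (u\le0),\qquad g(u)\ge cu\ \text{ and }\ |g'(u)-\kappa|\le C\min(u,1)\ \ (u\ge0).\tag{2.5}$$
All time indices are at least $k_0$, where $k_0>2\|g'\|$. Then $\chi_n$ is an increasing bijection of $\mathbb R$ that fixes $0$.

Functions on $(0,\infty)$ are extended by zero. For $z>0$ define
$$T_jf(z)=e^{-\lambda g(z/j)}\,\widetilde{\mathbb E}f(\chi_j(z)+\xi),\qquad T_{k,n}=T_k\cdots T_{n-1}.$$
These operators are positive contractions for $\|\cdot\|$. With $e_\lambda(z)=e^{-\lambda z}$, the change of measure gives
$$\mathbb E[F(Z_n);\,Z_j>0,\ k<j\le n\mid Z_k=z]=e^{-(n-k)I+\lambda z}\,T_{k,n}(e_\lambda F)(z).\tag{2.6}$$
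The adjoint of $T_j$ with respect to Lebesgue measure is
$$T_j^*f(z)=\widetilde{\mathbb E}\Big[\frac{e^{-\lambda g(z'/j)}}{\chi_j'(z')}f(z')\Big],\qquad z'=\chi_j^{-1}(z-\xi).\tag{2.7}$$

Let $\mathcal C$ be the cone of bounded $f\ge0$ for which $e^{\lambda z}f(z)$ is nondecreasing. By (2.6) and the monotonicity of $\chi_j$, each $T_j$ preserves $\mathcal C$. If $f\in\mathcal C$, then $f(z)+\lambda\|f\|z$ is nondecreasing. Finally, put
$$h_n=n^{-1/3},\qquad \phi_n(z)=\phi(h_nz)\mathbf 1_{\{z>0\}},\qquad \alpha_n(f)=h_n\langle\phi_n,f\rangle,\qquad \Pi_n=n^{\gamma+2/3}e^{-3\mu n^{1/3}}.$$
Thus $\alpha_n(\phi_n)=1$.

**Proposition 2.1.** *Suppose that (2.5) holds.*

(i) *For $k_0\le k\le n$,*
$$\|T_{k,n}1\|\le C\,\Pi_n/\Pi_k,\qquad \|T_{k,n}e_\lambda\|\le C(k/n)^{2/3}\,\Pi_n/\Pi_k.$$

(ii) *There are $\Psi_j\in\mathcal C$ with $\|\Pi_j\Psi_j-\phi_j\|\to0$ such that, for every $j$ and every bounded uniformly continuous $G$,*
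$$\big\|\Pi_n^{-1}T_{j,n}[G(h_n\cdot)]-\langle\phi,G\rangle\Psi_j\big\|\to0\qquad\text{as }n\to\infty.$$

(iii) *Let $f\in\mathcal C$ with $f\le e_\lambda$, and put $\mathcal A(f)=\phi'(0)\int_0^\infty U^*f\,dz$. If $k\to\infty$ and $(n-k)/n^{2/3}\to\infty$, then*
$$\big\|n^{2/3}(\Pi_k/\Pi_n)T_{k,n}f-\mathcal A(f)\phi_k\big\|\to0.$$

**Remark 2.2.** As in [14] and [16], we cut time into blocks on which the walk is close to a Brownian motion. Here the errors have to be summable over the blocks. For lattice errors, the position of the lattice relative to the barrier matters at this accuracy. Lemmas 2.3 and 2.4 show that the drift in (2.4) randomizes that position.

**Lemma 2.2.** *Fix $t>0$. Let $k$ be large, $h=h_k$, and $\ell\le th^{-2}$. Let $(\mathcal T,\mathcal U)$ be either $(T_{k,k+\ell},U)$ or $(T^*_{k,k+\ell},U^*)$. Then*
$$\|e^{\mu\ell h^2}\mathcal T\phi_k-\phi_k\|\le Ch.\tag{2.8}$$
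*If also $\ell\ge h^{-2}/2$, then, for each fixed $A>0$,*
$$\mathcal T1(z)\le Ch(1+z),\qquad\int_0^A\big|h^{-1}e^{\mu\ell h^2}\mathcal T\phi_k-\phi'(0)\,\mathcal U\big|\,dz\le Ch^{1/4}.\tag{2.9}$$
*Each occurrence of $\phi_k$ may be replaced by $\phi_{k+\ell}$.*

*Proof.* The last assertion follows from the others, because $\|\phi_{k+\ell}-\phi_k\|\le Ch$.

Each factor of $\mathcal T$ maps $f$ to $\widetilde{\mathbb E}[qf(z+\zeta+d)]$. Here $\zeta=\xi$ in the first case and $\zeta=-\xi$ in the second, and $q,d$ are functions of $z$ and $\zeta$. With $y=hz>0$, (2.5) gives
$$|d|\le Ch^3(1+z),\qquad0\le q\le1+Ch^3,\qquad q=1-bh^2y+O(h^3(1+y^2)).$$
By Taylor's formula and (2.3), uniformly in $z>0$,
$$e^{\mu h^2}\,\widetilde{\mathbb E}[q\,\phi(h(z+\zeta+d))]=\phi(y)+O(h^3).$$

Let $W_i$ be the chain with these steps and $W_0=z$. Let $\sigma$ be its first entrance time into $(-\infty,0]$, and let $Q_i$ be $e^{\mu h^2i}$ times the product of the first $i$ weights $q$. Then $Q_i\le C$ for $i\le\sigma\wedge\ell$, and $|W_\sigma|\le C$. Optional stopping gives
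$$e^{\mu\ell h^2}\mathcal T\phi_k(z)=\phi(hz)-\widetilde{\mathbb E}[Q_\sigma\phi(hW_\sigma);\sigma\le\ell]+O\big(h^3\,\widetilde{\mathbb E}(\sigma\wedge\ell)\big).\tag{2.10}$$
This proves (2.8).

Next we show that
$$\widetilde{\mathbb P}(\sigma>i)\le C(1+z)i^{-1/2},\qquad1\le i\le\ell.\tag{2.11}$$
We may assume that $z<R:=\sqrt i$. Let $\sigma'$ be the minimum of $i$ and the exit time from $(0,R)$. Before $\sigma'$, the drift of $W$ is $O(h^3R)$, and that of $W^2$ is at least $s^2-Ch^3R^2\ge s^2/2$. Therefore
$$\tfrac12s^2\,\widetilde{\mathbb E}\sigma'\le C+CR\,\widetilde{\mathbb E}W_{\sigma'}^+,\qquad\widetilde{\mathbb E}W_{\sigma'}^+\le z+C+Ch^3R\,\widetilde{\mathbb E}\sigma'.$$
Since $h^3R^2\le th$, we get $\widetilde{\mathbb E}\sigma'\le CR(1+z)$ and $\widetilde{\mathbb E}W_{\sigma'}^+\le C(1+z)$. On $\{\sigma>i\}$ either $\sigma'=i$ or $W_{\sigma'}\ge R$. Markov's inequality now gives (2.11), and with it the first part of (2.9).

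Let $z\le A$. By (2.11), the remainder in (2.10) is $O(h^2)$. Put $N=\lfloor h^{-1/2}\rfloor$. Let $W^0$ be the walk with $d=0$, and $\sigma^0$ its entrance time, which also satisfies (2.11). For $i\le N\wedge\sigma$ we have $|W_i-W_i^0|\le Ch^2$ and $Q_i=1+O(h)$.

Hence $\sigma=\sigma^0\le N$, unless $\sigma^0>N$ or $|W_i^0|\le Ch^2$ for some $i\le N$. The probability of these exceptions, integrated over $z\in(0,A)$, is at most $C(N^{-1/2}+Nh^2)\le Ch^{1/4}$. Outside them,
$$h^{-1}Q_\sigma\phi(hW_\sigma)=\phi'(0)W^0_{\sigma^0}+O(h).$$
Since $\mathcal U(z)=z-\widetilde{\mathbb E}W^0_{\sigma^0}$, (2.10) gives the second part of (2.9). $\square$

Put $\Theta(\omega)=|\widetilde{\mathbb E}e^{\mathrm i\omega\xi}|$. The set $\Lambda=\{\Theta=1\}$ equals $\omega_0\mathbb Z$ for some $\omega_0\ge0$, and $\omega_0=0$ for nonlattice errors.

Fix $\delta>0$. Let $h=h_n$, $n'=n-\lfloor\delta h^{-2}\rfloor$, and
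$$\beta_j=\prod_{i=j}^{n-1}\Big(1-\frac\kappa i\Big),\qquad\beta=\beta_{n'},\qquad\Sigma=\sum_{j=n'+1}^n\beta_j\xi_j.$$
On this block $\beta_j=1+O(h)$ and $\beta_{j+1}-\beta_j\ge ch^3$. Linearizing (2.4) gives
$$|Z_n-\beta Z_{n'}-\Sigma|\le Ch^4\max_{n'\le j<n}Z_j^2.\tag{2.12}$$
Let $\Gamma$ be an independent variable with a $C^\infty$ density supported in $[1,2]$.

**Lemma 2.3.** *Let $p$ be the density of $\Sigma+h^{1/2}\Gamma$ or of $\Sigma-h^{1/2}\Gamma$ under $\widetilde{\mathbb P}$. Then $\|p\|\le Ch$ for large $n$. Moreover,*
$$\int|p(x+u)-p(x)|\,dx\to0\qquad\text{if }n\to\infty,\ hu\to0,\text{ and }e^{\mathrm i\omega_0u}\to1.$$

*Proof.* We have $|\hat p(\omega)|\le\prod_j\Theta(\beta_j\omega)$. The smoothness of the density of $\Gamma$ gives $\int_{|\omega|>h^{-3/4}}|\hat p|=O(h^2)$.

For the other frequencies we use a device of Esseen [7]. Choose $d_0>0$ with $\widetilde{\mathbb P}(|\xi_1-\xi_2|\ge d_0)>0$, and let $\zeta$ be distributed as $\xi_1-\xi_2$ conditioned on this event. From $\Theta\le e^{-(1-\Theta^2)/2}$ and Jensen's inequality,
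$$|\hat p(\omega)|\le\widetilde{\mathbb E}\exp\Big(-c\sum_j\operatorname{dist}(\beta_j\omega\zeta,2\pi\mathbb Z)^2\Big).$$

Let $|\omega|\le h^{-3/4}$ and $x=\omega\zeta$, and choose $l\in\mathbb Z$ with $|x-2\pi l|\le\pi$. Since $\beta_jx=x+O(h^{1/4})$, the sum in the exponent is at least $\frac14\sum_j(\beta_jx-2\pi l)^2$. This quadratic in $x$ has leading coefficient at least $ch^{-2}$. With $\bar\beta$ the mean of the $\beta_j$, its minimum is
$$\pi^2l^2(n-n')\,\frac{\sum_j(\beta_j-\bar\beta)^2}{\sum_j\beta_j^2}\ge c\,l^2(n-n')^3h^6\ge c\,l^2.$$
Integrating in $x$, we obtain, with constants independent of $A\ge0$,
$$\int_{|\omega|\ge A}|\hat p|\,d\omega\le Ch\sum_{|l|\ge cA-1}e^{-cl^2}+Ch^2.\tag{2.13}$$
Taking $A=0$ proves that $\|p\|\le Ch$.

On a fixed interval $[-A,A]$ we have $\Theta(\omega)\le\exp(-c\operatorname{dist}(\omega,\Lambda)^2)$, and hence
$$|\hat p(\omega)|\le C\exp(-ch^{-2}\operatorname{dist}(\omega,\Lambda)^2).$$
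On that interval also $|e^{\mathrm i\omega u}-1|\le|u|\operatorname{dist}(\omega,\Lambda)+C|e^{\mathrm i\omega_0u}-1|$. Fourier inversion, together with (2.13) and $A\to\infty$, gives $\|p(\cdot+u)-p\|=o(h)$. Since $h\Sigma$ is tight, convergence in $L^1$ follows. $\square$

**Lemma 2.4.** *Let $\vartheta>0$. For every sufficiently large $t$ there is a constant $C$ such that the following holds for large $n$, with $k=n-\lfloor tn^{2/3}\rfloor$. If $D\ge0$, $r$ is bounded, and $r(z)+Dz$ is nondecreasing on $(0,\infty)$, then*
$$\|e^{\mu t}T_{k,n}r-\alpha_n(r)\phi_k\|\le\vartheta\|r\|+CDh_n^{1/2}.$$

*Proof.* We use the notation preceding Lemma 2.3, with $\delta$ small, and put
$$\Delta(F)=\|e^{\mu(t-\delta)}T_{k,n'}F-\alpha_n(F)\phi_k\|.$$

*Step 1.* Let $F(z)=u(hz)w(e^{\mathrm i\omega_0z})$, where $u$ is bounded and continuous on $[0,\infty)$ and $w$ is continuous on the unit circle. We claim that
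$$\lim_{t\to\infty}\limsup_{n\to\infty}\Delta(F)=0.\tag{2.14}$$
It suffices to take $F(z)=u(hz)e^{\mathrm i\omega z}$ with $\omega\in\Lambda$. Indeed, the case $F=1$ controls the error made in approximating $w$ by a trigonometric polynomial.

For a Brownian motion $B$ with variance parameter $s^2$, define the semigroup
$$P_t^\omega u(y)=\mathbb E_y\Big[\exp\Big(-(\lambda+\mathrm i\omega)\kappa\int_0^tB_v\,dv\Big)u(B_t);\ \min_{[0,t]}B>0\Big].$$
The total drift in (2.4) over the block is $O(h\max|Z_j|)$. If $hZ_k\to y<\infty$, Donsker's theorem therefore shows that $hZ$, on the time scale $h^{-2}$, converges under $\widetilde{\mathbb P}$ to $B$. Jointly, $\sum g(Z_j/j)$ converges to $\kappa\int B$, and staying positive is a continuity event. If $hZ_k\to\infty$, the weight $\exp(-\lambda\sum g(Z_j/j))$ tends to zero in probability, by (2.5).

Since $e^{\mathrm i\omega\xi}$ is almost surely constant, it follows that
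$$T_{k,n'}F(z)=e_n(z)\,P^\omega_{t-\delta}u(hz)+o(1)\quad\text{uniformly in }z,$$
where $|e_n|=1$, and $e_n=1$ when $\omega=0$.

The kernel of $P_1^0$ is bounded and dominates that of $P_1^\omega$ in modulus. Also $P_1^01(y)\le Ce^{-by}$. Thus $P_1^\omega$ is Hilbert–Schmidt, and it is bounded from $L^\infty$ to $L^2$ and from $L^2$ to $L^\infty$.

The semigroup $P_t^0$ is self-adjoint with a positive kernel. By (2.3), its largest eigenvalue is $e^{-\mu t}$, which is simple with eigenfunction $\phi$. Hence $e^{\mu t}P_t^0u\to\langle\phi,u\rangle\phi$ uniformly. This proves (2.14) for $\omega=0$.

Let $\omega\ne0$. The area under a Brownian bridge has no atoms, and this remains true after conditioning on an event of positive probability. So the domination of kernels is strict. A compact operator attains its norm, so the $L^2$ norm of $P_1^\omega$ is less than $e^{-\mu}$. Thus $e^{\mu t}P_t^\omega u\to0$ uniformly. Also $\alpha_n(F)\to0$ by the Riemann–Lebesgue lemma. This proves (2.14).

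*Step 2.* By homogeneity we assume that $\|r\|=1$. Put $R=\delta^{-1/3}$ and
$$G^\pm(z)=\widetilde{\mathbb E}\,r(\beta z+\Sigma\pm h^{1/2}\Gamma).$$
In this step the constants do not depend on $\delta$, and $n$ is large depending on $\delta$.

Suppose that $hZ_{n'}\in[1/R,R]$. By Kolmogorov's inequality, with probability at least $1-C\delta R^2$ we have $hZ_j\in[1/(2R),2R]$ for all $n'\le j\le n$. On this event the weight over the block is $1+O(\delta R)$. By (2.12), the numbers
$$\beta Z_{n'}+\Sigma-h^{1/2}\Gamma,\qquad Z_n,\qquad\beta Z_{n'}+\Sigma+h^{1/2}\Gamma$$
are then positive and increasing, with gaps at most $3h^{1/2}$. Consequently,
$$G^--v(h\,\cdot)-3Dh^{1/2}\le T_{n',n}r\le G^++v(h\,\cdot)+3Dh^{1/2}.\tag{2.15}$$
Here $v$ is continuous, equals $C\delta^{1/3}$ on $[2/R,R/2]$, equals $2$ outside $[1/R,R]$, and lies between these values elsewhere. In particular $\langle\phi,v\rangle\to0$ as $\delta\to0$.

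In $\alpha_n(G^\pm)$ we may move the affine change of variable onto $\phi\mathbf 1_{(0,\infty)}$, which has an integrable derivative. Since $\widetilde{\mathbb E}|h\Sigma|\le s\sqrt\delta$, this gives
$$|\alpha_n(G^\pm)-\alpha_n(r)|\le C\sqrt\delta+o(1).\tag{2.16}$$

*Step 3.* By Lemma 2.3 and $\beta=1+O(h)$, there is $\delta'>0$, independent of $r$, such that for large $n$
$$h|z-z'|+|e^{\mathrm i\omega_0z}-e^{\mathrm i\omega_0z'}|\le\delta'\quad\Longrightarrow\quad|G^\pm(z)-G^\pm(z')|\le\delta.$$
Take products of fine partitions of unity on $[0,R]$ and on the circle. This gives finitely many functions $F_i$ of the form in Step 1, with factors $u_i,w_i$ independent of $n$, $t$, and $r$, such that
$$\Big|G^\pm-\sum_ic_i^\pm F_i\Big|\le v(h\,\cdot)\quad\text{for some }|c_i^\pm|\le1.$$
Apply the positive operator $T_{k,n'}$ to (2.15) and use (2.16). We find that $\|e^{\mu(t-\delta)}T_{k,n}r-\alpha_n(r)\phi_k\|$ is at most
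$$C\big(\sqrt\delta+\langle\phi,v\rangle\big)+\sum_i\Delta(F_i)+2\Delta(v(h\,\cdot))+3e^{\mu t}Dh^{1/2}+o(1),$$
with $C$ independent of $\delta$ and $t$. Multiply by $e^{\mu\delta}=1+O(\delta)$. Choose first $\delta$ small, then $t$ large by (2.14), and then $n$ large. $\square$

**Lemma 2.5.** *There are $\eta_0>0$, $k_1$, and $C$ such that, if $k_1\le k\le N$, $f\in\mathcal C$, and $\|f-\phi_N\|\le\eta\le\eta_0$, then*
$$\|(\Pi_k/\Pi_N)T_{k,N}f-\phi_k\|\le C(\eta+h_k^{1/4}).$$

*Proof.* Put $f_j=T_{j,N}f$, $A_j=\alpha_j(f_j)$, and $r_j=f_j/A_j-\phi_j$, so that $\alpha_j(r_j)=0$. We estimate first $r_j$ and then $A_j$.

*Step 1.* There is a constant $C_0$ with the following property. If $F=\phi_j+r$ with $\|r\|$ small, then $\alpha_j(F)=1+O(\|r\|)$ and $\|F/\alpha_j(F)-\phi_j\|\le C_0\|r\|$.

Choose $t\ge2$ in Lemma 2.4 for $\vartheta=1/(2C_0)$. Set $N_0=N$ and $N_{i+1}=N_i-\lfloor tN_i^{2/3}\rfloor$. As long as $\|r_{N_i}\|$ is small, Lemma 2.4 applies to $r_{N_i}$ with $D\le C$, because $f_{N_i}\in\mathcal C$. Together with (2.8), it gives
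$$\|r_{N_{i+1}}\|\le\tfrac12\|r_{N_i}\|+Ch_{N_i}^{1/2}.$$
If $\eta_0$ is small and $k_1$ is large, these norms stay small by induction. For $N_{i+1}\le j\le N_i$, (2.8) and the contraction property give
$$e^{\mu(N_i-j)h_j^2}f_j/A_{N_i}=\phi_j+O(\|r_{N_i}\|+h_j).$$
Hence $A_j>0$ and
$$\|r_j\|\le C\eta_j,\qquad\text{where }\eta_j=2^{-i}\eta+h_j^{1/4}\ \text{ for }N_{i+1}<j\le N_i.\tag{2.17}$$
The case $i=0$ also gives
$$A_j=(\Pi_N/\Pi_j)(1+O(\eta+h_j)),\qquad N_1\le j\le N.\tag{2.18}$$

*Step 2.* Let $j<N_1$, $h=h_j$, $\ell=\lfloor j^{2/3}\rfloor$, and $j'=j+1+\ell\le N$. Then $\|r_{j'}\|\le C\eta_j$ and
$$f_{j+1}=A_{j'}T_{j+1,j'}(\phi_{j'}+r_{j'}).$$
By (2.8), $A_{j+1}=A_{j'}e^{-\mu\ell h^2}(1+O(\eta_j))$. Both parts of (2.9) now yield
$$\int_0^{2L}\Big|\frac{f_{j+1}(z)}{hA_{j+1}}-\phi'(0)U(z)\Big|\,dz\le C\eta_j.\tag{2.19}$$

*Step 3.* We expand (2.7) one order further than in Lemma 2.2. Put $y=hz$. Up to errors $O(h^4(1+y^2))$, we have
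$$hz'=y-h\xi+\kappa h^3y,\qquad\frac{e^{-\lambda g(z'/j)}}{\chi_j'(z')}=1-bh^2(y-h\xi)+\kappa h^3.$$
First insert the untruncated function $\phi(h\,\cdot)$ in (2.7). By (2.3), the result is
$$(1-\mu h^2)\phi(y)+h^3\Big(\kappa\phi+\kappa y\phi'-\frac{m_3}6\phi'''\Big)(y)+O(h^4e^{-y}).$$
Truncation removes the event $\{z'\le0\}=\{\xi\ge z\}$. This adds $h\phi'(0)\widetilde{\mathbb E}(\xi-z)^++O(h^2\mathbf 1_{\{z\le2L\}})$. Furthermore,
$$h\phi_j(z)=h_{j+1}\phi_{j+1}(z)+\tfrac13h^4(\phi+y\phi')(y)+O(h^7e^{-y}).$$
With $\psi=(\kappa+\frac13)(\phi+y\phi')-\frac{m_3}6\phi'''$, we conclude that
$$\begin{aligned}hT_j^*\phi_j(z)={}&(1-\mu h^2)h_{j+1}\phi_{j+1}(z)+h^4\psi(hz)+h^2\phi'(0)\widetilde{\mathbb E}(\xi-z)^+\\&+O\big(h^5e^{-hz}+h^3\mathbf 1_{\{z\le2L\}}\big).\end{aligned}$$

Integrate this against $f_{j+1}/A_{j+1}$. By (2.17), (2.19), and Lemma 2.1,
$$\begin{aligned}\frac{A_j}{A_{j+1}}&=1-\mu h^2+h^3\Big(\frac\kappa2+\frac16-\frac{bm_3}{6s^2}+bc_++O(\eta_j)\Big)\\&=1-\frac\mu{j^{2/3}}+\frac{\gamma+2/3}{j}+O\Big(\frac{\eta_j}j\Big).\end{aligned}$$
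Thus $A_j/A_{j+1}=(\Pi_{j+1}/\Pi_j)(1+O(\eta_j/j))$. Since $\sum_{j=k}^N\eta_j/j\le C(\eta+h_k^{1/4})$, multiplying these ratios and using (2.18) gives
$$A_k=(\Pi_N/\Pi_k)\big(1+O(\eta+h_k^{1/4})\big).$$
Together with (2.17), this proves the lemma. $\square$

*Proof of Proposition 2.1.* Let $f_n\in\mathcal C$ be uniformly bounded, with $\alpha_n(f_n)\to A>0$. Apply Lemma 2.4 to $r=f_n$, and then apply Lemma 2.5. For every $\eta\in(0,\eta_0]$ we obtain a $t$ such that, for large $n$,
$$\Big\|\frac{\Pi_k}{A\Pi_n}T_{k,n}f_n-\phi_k\Big\|\le C(\eta+h_k^{1/4}),\qquad k_1\le k\le n-tn^{2/3}.\tag{2.20}$$
Here $C$ is the constant of Lemma 2.5. Taking $f_n=1$ gives the first bound in (i), since the remaining values of $k$ are covered by the contraction property.

For fixed $j$ and $k\ge\max(j,k_1)$, that bound and (2.20) give
$$\limsup_{n\to\infty}\|(A\Pi_n)^{-1}T_{j,n}f_n-\Pi_k^{-1}T_{j,k}\phi_k\|\le C\,\Pi_j^{-1}h_k^{1/4}.$$
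Letting $k\to\infty$, we see that $(A\Pi_n)^{-1}T_{j,n}f_n$ converges uniformly to a function $\Psi_j\in\mathcal C$ that does not depend on $(f_n)$. Taking $k=j$ shows that $\|\Pi_j\Psi_j-\phi_j\|\to0$.

If $G\ge1$ is bounded and Lipschitz, then $G(h_n\cdot)\in\mathcal C$ for large $n$. This proves (ii) for such $G$. The general case follows by linearity, uniform approximation, and the first bound in (i).

For (iii) we may assume that $f\ne0$. Put $h=h_n$, $n_1=n-\lfloor n^{2/3}\rfloor$, $n_2=n_1-\lfloor n_1^{2/3}\rfloor$, and $F=T_{n_1,n}f\le1$. The adjoint case of (2.9) gives
$$\int_0^\infty F\,dz\le Ch,\qquad h^{-2}\alpha_{n_2}(T_{n_2,n}f)\to e^{-2\mu}\mathcal A(f).\tag{2.21}$$
We claim that $\|T_{n_2,n_1}F\|\le Ch^2$. By Hoeffding's inequality, outside an event of probability $O(e^{-c/h})$, the partial sums of the $\xi_j$ over this block are bounded by $h^{-3/2}/4$. Discard that event and consider a starting point $z$.

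- If $z>h^{-3/2}$, the chain stays above $h^{-3/2}/2$. Its weight is then at most $\exp(-ch^{-1/2})$.
- If $z\le h^{-3/2}$, the error in (2.12) for this block is $O(h)$. Since $F\in\mathcal C$, we get $F(Z_{n_1})\le CF(\beta z+\Sigma+h_{n_1}^{1/2}\Gamma)$. By Lemma 2.3 and (2.21), the right-hand side has mean at most $Ch^2$.

This proves the claim. We may therefore apply (2.20), with terminal time $n_2$, to the functions $h^{-2}T_{n_2,n}f$. Since $\Pi_n/\Pi_{n_2}\to e^{-2\mu}$, we obtain (iii).

For $f=e_\lambda$ we also obtain $\|T_{k,n}e_\lambda\|\le Cn^{-2/3}\Pi_n/\Pi_k$ when $k\le n-C'n^{2/3}$, for some constant $C'$. For larger $k$ the second bound in (i) follows from the contraction property. $\square$

### 2.3. Tail of the first passage time

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.4 hold, together with one of the following conditions:*

(a) *$aM'(x)>1$ for all sufficiently small $x>0$, and $\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ depends only on $a$, $M$, $L$, and the law of $V_1$;*

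(b) *$aM'(\varepsilon)>1$, and $a(M(x)-M(\varepsilon))>x-\varepsilon$ for all $x>\varepsilon$.*

*Then there is $C_*\in(0,\infty)$ such that, with $\mu$ and $\gamma$ as in (2.2),*
$$\mathbb P(\tau>n)\sim C_*\,n^\gamma\exp(-nI-3\mu n^{1/3}).$$

**Remark 2.3.** Condition (a) covers all small levels when $aM'(0)>1$. Condition (b) needs no smallness of $\varepsilon$. The constant $C_*$ depends on the initial law, and we have no closed form for it.

As an example, let $M(x)=x$, $a=2$, $X_1=1$, $m=1$, and $\varepsilon=\frac13$, and let $V_n=\pm1$ with equal probabilities. Then $\kappa=1$, $\lambda=\frac12\log2$, $s^2=\frac89$, $c_+=\frac13$, and $c_-=\frac59$. Hence
$$\mathbb P\big(X_1>\tfrac13,\dots,X_n>\tfrac13\big)\sim C_*\,n^{(2\log2)/9}\Big(\frac{27}{32}\Big)^{n/3}\exp\big(-\rho\,(3n\log^22)^{1/3}\big).$$

*Proof.* We return to $g(u)=M(\varepsilon+au)-M(\varepsilon)-u$. Recall that $Z_n/n\le u_1$. We first choose a function $\tilde g$ satisfying (2.5).

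In case (b), $g>0$ on $(0,u_1]$ and $g'(0)>0$. So we can take $\tilde g=g$ on $[0,u_1]$.

In case (a), fix $x_0<au_1$ with $aM'>1$ on $(0,2x_0]$, and put $u_0=x_0/a$. Both $\lambda$ and $I$ tend to zero with $\varepsilon$. Choose $\varepsilon_0\le x_0$ so that, with $c(x_0)$ from (2.1),
$$I+\lambda u_1<c(x_0)\qquad\text{for }\varepsilon<\varepsilon_0.\tag{2.22}$$
We have $g'>0$ on $[0,u_0]$. So, for a large $K$, we can take $\tilde g(u)=g(u)+K((u-u_0)^+)^2$ on $[0,u_1]$.

The operators below are built from $\tilde g$. Fix $j\ge\max(m,k_0)$. Let $Z^{(j)}$ agree with $Z$ up to time $j$, and follow (2.4) with $\tilde g$ afterwards. Put
$$B_{j,n}=\{\tau>j+1,\ Z^{(j)}_k>0\text{ for }j<k\le n\},\qquad\pi_n=n^\gamma e^{-nI-3\mu n^{1/3}}.$$
Proposition 2.1, with $k=\lfloor n/2\rfloor$ in (iii) and $G=\phi$ in (ii), shows that
$$\|n^{2/3}\Pi_n^{-1}T_{j,n}f-\mathcal A(f)\Psi_j\|\to0\qquad\text{for }f\in\mathcal C,\ f\le e_\lambda.\tag{2.23}$$
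By (2.6), applied from any fixed time $k\ge j$,
$$\frac{\mathbb P(B_{j,n})}{\pi_n}\to C_j=\mathcal A(e_\lambda)\,e^{kI}\,\mathbb E\big[e^{\lambda Z_k^{(j)}}\Psi_k(Z_k^{(j)});B_{j,k}\big]<\infty.\tag{2.24}$$

To see that $C_j>0$, choose $c_1>0$ with $\mathbb P(\xi\ge2c_1)>0$, and $u_2\in(0,c_1]$ with $\tilde g\le c_1$ on $[0,u_2]$. Monotonicity and induction give
$$Z_j>0,\quad\xi_{j+1},\dots,\xi_k\ge2c_1\quad\Longrightarrow\quad Z_i^{(j)}\ge u_2(i-j)\ \text{ for }j\le i\le k.\tag{2.25}$$
For large $k$, Proposition 2.1(ii) gives $\Psi_k(k^{1/3})>0$. Since $\Psi_k\in\mathcal C$, it is positive on $[k^{1/3},\infty)$. Assumption 2.4, (2.24), and (2.25) now give $C_j>0$.

In case (b), $B_{j,n}=\{\tau>n+1\}$. As $\pi_{n+1}/\pi_n\to e^{-I}$, the theorem follows.

In case (a), $\tilde g\ge g$ on $[0,u_1]$. Hence $Z^{(j)}\le Z$ as long as $Z^{(j)}$ is positive, and $B_{j,n}\subset\{\tau>n+1\}$. Conversely, on $\{\tau>n+1\}$ the two chains agree up to time $n$, except on
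$$E_{j,n}=\{\tau>n+1,\ Z_k>u_0k\text{ for some }j\le k<n\}.$$
Decompose this event according to the last such $k$. Then $X_{k+1}>x_0$, and from time $k+1$ on the chain moves according to $\tilde g$. By (2.1), (2.6), and Proposition 2.1(i),
$$\begin{aligned}\mathbb P(E_{j,n})&\le C\sum_{k=j}^{n-1}e^{-c(x_0)k}\,e^{-(n-k-1)I+\lambda u_1(k+1)}\,\|T_{k+1,n}e_\lambda\|\\&\le C\pi_n\sum_{k\ge j}e^{-(c(x_0)-I-\lambda u_1)k}\,\frac{k^{2/3}}{\Pi_{k+1}}=:\delta_j\pi_n.\end{aligned}\tag{2.26}$$
By (2.22), $\delta_j\to0$. For every $j$, the upper and lower limits of $\mathbb P(\tau>n+1)/\pi_n$ lie in $[C_j,C_j+\delta_j]$. They are therefore equal, finite, and positive. $\square$

### 2.4. The conditioned process

Let $\mathcal Y$ be the stationary Ferrari–Spohn diffusion [9], [11] on $(0,\infty)$, with generator $\frac12s^2\partial_y^2+s^2(\phi'/\phi)\partial_y$ and invariant density $\phi^2$. Equivalently, for a bounded functional $\Phi$ of the path on $[0,t]$, we have $\mathbb E\Phi(\mathcal Y)=\langle\phi,G_\Phi\rangle$, where
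$$G_\Phi(y)=e^{\mu t}\,\mathbb E_y\Big[\Phi(B)\exp\Big(-b\int_0^tB_v\,dv\Big)\phi(B_t);\ \min_{[0,t]}B>0\Big].$$

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, the following hold conditionally on $\{\tau>n\}$ as $n\to\infty$.*

(i) *The variable $n(X_n-\varepsilon)/a$ converges in distribution to the law on $(0,\infty)$ with density proportional to $e^{-\lambda z}U^*(z)$.*

(ii) *If $k=k_n\to\infty$ and $(n-k)/n^{2/3}\to\infty$, then the process*
$$a^{-1}k^{2/3}\big(X_{k+\lfloor tk^{2/3}\rfloor}-\varepsilon\big),\qquad t\ge0,$$
*converges weakly to $\mathcal Y$ in the Skorokhod space.*

**Remark 2.4.** The limit in (i) does not depend on the gain or on the initial law. It has a density even when the errors take only two values.

*Proof.* By (2.26) and a shift of the indices by one, it suffices to treat $Z^{(j)}$ conditioned on $B_{j,n}$, for fixed $j$.

(i) Apply (2.6) and (2.23) to $f=e_\lambda\mathbf 1_{(x,\infty)}\in\mathcal C$. We get $\mathbb P(Z_n^{(j)}>x\mid B_{j,n})\to\mathcal A(f)/\mathcal A(e_\lambda)$.

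(ii) Fix $t$ and put $k'=k+\lfloor tk^{2/3}\rfloor$. Let $\Phi$ be bounded and continuous, evaluated on the path $h_kZ^{(j)}_{k+\lfloor vk^{2/3}\rfloor}$, $0\le v\le t$. The change of measure gives
$$\mathbb E[\Phi;B_{j,n}]=e^{-(n-j)I}\,\mathbb E\big[e^{\lambda Z_j}T_{j,k}G_n(Z_j);\tau>j+1\big].$$
Here, for the chain driven by $\tilde g$ and started from $z$ at time $k$,
$$G_n(z)=\widetilde{\mathbb E}\Big[\Phi\,\exp\Big(-\lambda\sum_{i=k}^{k'-1}\tilde g(Z_i/i)\Big)\,T_{k',n}e_\lambda(Z_{k'});\ Z_i>0,\ k<i\le k'\Big].$$
Apply Proposition 2.1(iii) at time $k'$, and the invariance principle from Step 1 of Lemma 2.4. This gives
$$\|n^{2/3}(\Pi_k/\Pi_n)G_n-\mathcal A(e_\lambda)G_\Phi(h_k\cdot)\|\to0.$$
The function $G_\Phi$ is continuous on $[0,\infty)$ and vanishes at infinity. By Proposition 2.1(i) and (ii), $\mathbb E[\Phi;B_{j,n}]/\pi_n\to C_j\langle\phi,G_\Phi\rangle$. Dividing by (2.24) completes the proof. $\square$

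### 2.5. Sharpness of the condition on the gain

**Theorem 2.3.** *Suppose that Assumptions 2.1–2.4 hold and that $aM'(\varepsilon)<1$. Then*
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\tau>n)>-I.$$

**Remark 2.5.** Consider small levels satisfying Assumption 2.4. By Theorems 2.1 and 2.3, formula (1.2) holds if $aM'(0)>1$ and fails if $aM'(0)<1$. At the asymptotically efficient gain $a=1/M'(0)$, it holds if $M''(0)>0$ and fails if $M''(0)<0$. We do not treat levels with $aM'(\varepsilon)=1$.

*Proof.* Now $\kappa<0$. Modify $g$ outside $[0,u_1]$ so that it is globally Lipschitz. This does not change $\tau$, and it makes $\chi_i$ increasing for large $i$. For small $\delta>0$ and $\delta^2\le t\le1$, put
$$z(t)=\delta t(1-t)+\delta^2t,\qquad x(t)=\int_{\delta^2}^t\big(z'(v)+g(z(v)/v)\big)\,dv.$$
Then $z>0$, $x'=O(\delta)$, and $x(1)=\kappa\delta/2+O(\delta^2)$.

Let $n_0=\lceil\delta^2n\rceil$. The argument for (2.25) shows that, with probability at least $ce^{-C\delta^2n}$, we have $\tau>n_0+1$ and $Z_{n_0}\ge nz(\delta^2)$. Here $C$ does not depend on $\delta$. By monotonicity, we obtain a lower bound by restarting the chain from $nz(\delta^2)$.

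By the discrete Gronwall inequality, there is $\delta'>0$ such that, for large $n$, the restarted chain stays positive up to time $n$ whenever
$$\Big|\sum_{i=n_0+1}^k\xi_i-nx(k/n)\Big|<\delta'n\qquad\text{for }n_0\le k\le n.$$
By Mogul'skii's theorem [4, Theorem 5.1.2], this event has probability at least
$$\exp\Big(-n\int_{\delta^2}^1J(x'(t))\,dt-o(n)\Big),\qquad J(v)=\sup_u\big(uv-\log\mathbb Ee^{u\xi}\big).$$
Since $J(v)=I+\lambda v+O(v^2)$ as $v\to0$, we obtain
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\tau>n)\ge-I+\tfrac12\lambda|\kappa|\delta-C\delta^2.$$
The right-hand side exceeds $-I$ when $\delta$ is small. $\square$
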